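# Minimal Frames via Lattice Splitting: Point Cloud Canonicalization in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing minimal frames for unordered point clouds. Minimal frame averaging obtains them by graph labeling, with factorial worst-case time. For $n$ rational points in dimension $d$, the best fixed-parameter bound we know of is $d^{O(d)}$ times a polynomial. We give a deterministic algorithm with running time $2^{O(d)}\,n\,(b+\log n)^{O(1)}$ on $b$-bit inputs. It covers the orthogonal, Lorentz, unitary and general linear groups, and allows null vectors, repeated points and deficient rank. The main new step shows that every lattice has a canonical family of $2^{O(d)}$ subspaces of dimension between $d/3$ and $2d/3$, which is optimal up to the constant in the exponent. As a consequence, lattice isomorphism is also decidable in single-exponential time.

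## 1 Introduction

Frame averaging makes an arbitrary network exactly equivariant by averaging it over an input-dependent set of group elements (Puny et al., 2022). Lin et al. (2024) showed that the smallest such sets come from canonical forms and need only one evaluation of the network. The remaining cost lies in finding the frame. For unordered point clouds, their method applies graph labeling to the Gram matrix, a search which they note can take factorial time. Algorithms that exploit the geometry reduce the dependence on the dimension to $d^{O(d)}$ (Arvind & Rattan, 2016), which is still factorial. No method that lists the frame can do better, since the cloud $\{\pm e_1,\dots,\pm e_d\}$ has $2^d d!$ symmetries.

We show that minimal frames can be computed in time single-exponential in $d$ and nearly linear in $n$ (Theorem 4.1). Our tool is a *splitting family*: a small set of ways to cut a lattice into two parts of comparable rank, chosen without breaking any symmetry. It allows divide-and-conquer methods for permutation groups to be applied to linear groups. The same argument improves the $d^{O(d)}$ time bound of Haviv & Regev (2014) for lattice isomorphism to $2^{O(d)}$. The proofs do not use the classification of finite simple groups.

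## 2 Background

All algorithms are deterministic, time is counted in bit operations, and logarithms have base 2. Rational data have *size* at most $b$ if their numerators and a common denominator have at most $b$ bits each. Section 2.1 states the problem, and Section 2.2 collects the results we use.

### 2.1 Minimal Frames

Let a group $H$ act on a set. A *canonical form* is a map $c$ that is constant on orbits and satisfies $c(x)\in H\cdot x$. It defines the equivariant frame
$$\hat{\mathcal F}(x)=\{h\in H: h\cdot c(x)=x\},$$
which is a coset of $\mathrm{Stab}_H(c(x))$ and is minimal under inclusion (Lin et al., 2024). For finite $H$, to *canonize $x$ under $H$* means to compute an element $h$ with $h\cdot x=c(x)$, together with generators of this stabilizer.

A point cloud is a $d\times n$ matrix $P$. A matrix group $G$ acts on the left, and $s\in \mathrm S_n$ permutes the columns. The main example is
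$$G_\eta(d)=\{O: O^T\eta O=\eta\},$$
where $\eta$ is diagonal with entries $\pm1$. This includes $\mathrm O(d)$ and $\mathrm O(1,d-1)$. Write $\mathrm{Aut}_G(P)=\{s\in\mathrm S_n: s\cdot P\in G\cdot P\}$.

**Definition 2.1 (Canonical Ordering).** A canonical ordering assigns to each input $P$ a permutation $s_P$ such that the $G$-orbit of $s_P\cdot P$ depends only on the $(\mathrm S_n\times G)$-orbit of $P$.

Let $c_G$ be any canonical form for ordered clouds, such as the generalized QR decomposition of Lin et al. (2024) where it is defined. Then $c(P)=c_G(s_P\cdot P)$ is a canonical form for $\mathrm S_n\times G$. The permutations occurring in its minimal frame form the coset $s_P^{-1}\mathrm{Aut}_G(s_P\cdot P)$. Our task is to compute this coset.

### 2.2 Lattices and Permutation Groups

A *lattice* $L$ of rank $d$ is a finitely generated subgroup spanning a $d$-dimensional rational vector space with a positive definite rational inner product. Its set $\mathrm{Vor}(L)$ of *Voronoi vectors* consists of the nonzero $v\in L$ for which $\pm v$ are the only shortest vectors of $v+2L$. This set generates $L$ and has fewer than $2^{d+1}$ elements. It can be computed in time $2^{O(d)}b^{O(1)}$ (Micciancio & Voulgaris, 2013).

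We store subspaces in reduced echelon form and lattices in Hermite normal form. Taking spans, intersections, orthogonal projections or Voronoi vectors then multiplies sizes by at most $d^{O(1)}$.

Finite groups are given by generators, as permutation groups on a set $\Omega$. The following take polynomial time: testing membership, computing point stabilizers, removing redundant generators, and finding the lexicographically least element of a coset (Seress, 2003). Taking least coset representatives along a stabilizer chain gives every subgroup and coset a unique encoding. If an orbit in another action has $t$ elements, Schreier's lemma yields its stabilizer and a transversal using $\mathrm{poly}(t,|\Omega|)$ operations.

## 3 Methods

A subgroup of $\mathrm S_d$ can be made to preserve a cut of its domain into halves by passing to a subgroup of index at most $2^d$. This underlies single-exponential algorithms for permutation groups. A point cloud has no preferred coordinates to cut. First, therefore, we construct a substitute in Section 3.1. Second, we use it in Section 3.2 to canonize under a known finite linear group. In Section 3.3 we remove the need to know a group in advance.

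### 3.1 Construction of the Splitting Family

Call a subspace of a $d$-dimensional space *balanced* if its dimension lies in $[d/3,2d/3]$.

**Definition 3.1 (Splitting Family).** A splitting family assigns to every lattice $L$ of rank at least 2 a nonempty set $\mathrm{Split}(L)$ of balanced subspaces of its span, such that $\mathrm{Split}(\psi L)=\psi\,\mathrm{Split}(L)$ for every isometry $\psi$.

The spans of $\lfloor d/2\rfloor$ independent Voronoi vectors form a splitting family of cardinality $2^{O(d^2)}$. The following result, proved in Appendix A.2, makes the exponent linear.

**Theorem 3.2.** *There is a splitting family with $|\mathrm{Split}(L)|\le 2^{O(d)}$ for lattices of rank $d$. For $L$ of size $b$, it is computable in time $2^{O(d)}b^{O(1)}$, and its members have size at most $d^{O(\log d)}b$.*

The idea is to describe one balanced subspace by $O(d)$ bits of coordinate-free choices. Naming one of $2^k$ vectors costs $k$ bits, which is affordable if it reveals $\Omega(k)$ new dimensions. Otherwise we pass to the near neighbors of the named vector. Repeated steps of this kind force the surviving vectors into a spherical code with nearly right angles, so few survive. Congruences modulo powers of 2 handle the case in which many neighbors span few dimensions.

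The linear exponent cannot be lowered, as we show in Appendix A.3.

**Proposition 3.3.** *Every splitting family satisfies $|\mathrm{Split}(\mathbb Z^d)|\ge 2^{d/10}$ for $d\ge2$.*

### 3.2 Frame Construction for Finite Linear Groups

A group of automorphisms of $L$ permutes $\mathrm{Split}(L)$. It therefore has a subgroup of index $2^{O(d)}$ preserving a balanced subspace. In Appendix A.4 we apply this recursively. A *colored set* is a finite set of vectors with an integer attached to each.

**Theorem 3.4.** *Fix a positive definite inner product on $\mathbb Q^d$, a spanning set $\Omega$ of at most $2^{d+1}$ vectors, and a group $A$ of isometries permuting $\Omega$. For data of size $b$, one can canonize under $A$*

1. *a bilinear form, in time $2^{O(d)}b^{O(1)}$;*
2. *a colored set of $n$ vectors, in time $2^{O(d)}n(b+\log n)^{O(1)}$.*

*The canonical form depends only on the inner product, $\Omega$, $A$ and the orbit of the input.*

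### 3.3 The Canonical Basis

We regard a basis of a $d$-dimensional space $E$ as an isomorphism $B:\mathbb Q^d\to E$. To find a canonical basis, we try every member of the splitting family, solve the two parts separately, and join the solutions by Theorem 3.4. The costs of the two parts add rather than multiply, so the exponents along the recursion form a geometric series. The proof is in Appendix A.5.

**Theorem 3.5.** *To each colored set $X$ of $n$ vectors spanning a $d$-dimensional rational inner product space, one can assign a nonempty set $\mathcal B(X)$ of bases such that*

1. *$\mathcal B(\psi X)=\psi\mathcal B(X)$ for every isometry $\psi$;*
2. *the Gram matrix of $B$ and the colored set $B^{-1}X$ are the same for all $B\in\mathcal B(X)$.*

*One member of $\mathcal B(X)$ and generators of the isometry group of $X$ are computable in time $2^{O(d)}n(b+\log n)^{O(1)}$.*

The data in property 2 determine $X$ up to isometry. Taking $X=\mathrm{Vor}(L)$ gives the following.

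**Corollary 3.6.** *A canonical form and generators of the automorphism group of a rank-$d$ lattice are computable in time $2^{O(d)}b^{O(1)}$. In particular, lattice isomorphism is decidable in this time.*

## 4 Permutation and Linear Algebraic Groups

We now return to point clouds. We construct the frame in Section 4.1 and evaluate the averaging operator in Section 4.2.

### 4.1 Minimal Frame for Point Clouds

An indefinite metric $\eta$ has no useful notion of nearest neighbor. We therefore run Theorem 3.5 with a positive definite inner product determined by $P$, and treat $\eta$ afterwards as a bilinear form to be canonized. The details are in Appendix A.6.

**Theorem 4.1.** *Let $G$ be $G_\eta(d)$, $\mathrm{GL}(d,\mathbb R)$ or $\mathrm U(d)$. Given a $d\times n$ matrix $P$ with rational entries of size $b$ (Gaussian rational for $\mathrm U(d)$), one can compute a canonical ordering $s_P$ and generators of $\mathrm{Aut}_G(s_P\cdot P)$ in time*
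$$2^{O(d)}\,n\,(b+\log n)^{O(1)}.$$
*On inputs of rank $d$, the same holds for $\mathrm{SL}(d,\mathbb R)$ and for the determinant-one subgroup of $G_\eta(d)$.*

### 4.2 Minimal Frame Averaging on $\mathrm S_n\times G$

Suppose $P$ has rank $d$, so that the stabilizer $\Sigma$ of $c(P)$ in $\mathrm S_n\times G$ is finite. Each permutation generator from Theorem 4.1 determines its $G$-component through a linear system, which gives generators of $\Sigma$. For a backbone $\Phi$ and any $h\in\hat{\mathcal F}(P)$,
$$\langle\Phi\rangle_{\hat{\mathcal F}}(P)=h\cdot R\,\Phi(c(P)),\qquad R=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\sigma .$$
The operator $R$ is the projection onto $\bigcap_\sigma\ker(\sigma-1)$ along $\sum_\sigma\operatorname{im}(\sigma-1)$, where $\sigma$ need only range over the generators. Indeed, these spaces are orthogonal complements for any $\Sigma$-invariant inner product. Once the frame is known, the exact average thus takes one backbone call and polynomially many arithmetic operations.

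### 4.3 Efficiency compared to Lin et al. (2024)

Lin et al. label the weighted graph $P^T\eta P$, which has $n^2$ entries, by a search with factorial worst-case time. Their minimality theorem for $\mathrm S_n\times G_\eta(d)$ assumes that $P$ has rank $d$ and no null or repeated columns. Theorem 4.1 needs none of these assumptions for $G_\eta(d)$. Its running time is nearly linear for fixed $d$ and polynomial whenever $d=O(\log n)$. A $d^{O(d)}$ bound gives polynomial time only up to $d=O(\log n/\log\log n)$.

## 5 Related Work

The closest result is that of Arvind & Rattan (2016), who canonize rational Euclidean point sets in time $d^{O(d)}$ times a polynomial. They improve on Evdokimov & Ponomarenko (1997), and we follow them in passing to the lattice generated by the points. Their work builds on Haviv & Regev (2014), who isolate a full ordered set of independent vectors using one of $d^{O(d)}$ dual vectors. Theorem 3.2 asks only for one balanced subspace, and so avoids paying for the automorphism group.

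Dutour Sikirić et al. (2020) canonize lattices by applying graph labeling to an invariant vector set such as $\mathrm{Vor}(L)$. With the algorithm of Babai (2019), this takes time $\exp(d^{O(1)})$. In the real-number model, congruence can be tested in time $O(n^{\lceil d/3\rceil}\log n)$ (Brass & Knauer, 2002), and in time $O(n\log n)$ for $d=4$ (Kim & Rote, 2016). Sanchez et al. (2026) develop low-dimensional lexicographic canonicalizations for learning.

The recursion in Theorem 3.4 adapts known methods for permutation groups. These are the canonical placement rules of Babai & Luks (1983), the halving method of Luks (1999), and the replacement of subobjects by labeling cosets from Schweitzer & Wiebking (2019). Theorem 3.2 is what makes them available for linear groups.

Several ingredients of the other proofs are also standard. Closest pairs appear throughout congruence testing, and the case distinction on a dominant distance resembles the treatment of dominant colors in graph isomorphism (Babai, 2016). Lemma A.1 is a weak form of classical bounds on spherical codes (Kabatiansky & Levenshtein, 1978), derived here from the inequality of Welch (1974). The reduction from linear to Euclidean symmetry appears in Bremner et al. (2014).

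## 6 Limitations

The algorithm uses exponential space and large constants, and we make no claim about its practical speed. It requires exact rational input, so it does not cover arbitrary real coordinates. It also does not address the discontinuity of canonicalization (Dym et al., 2024).

Proposition 3.3 bounds splitting families, not all algorithms. Whether Theorem 4.1 holds with $2^{o(d)}$ is left open. A bound polynomial in $d$ would put graph isomorphism in P, since two graphs are isomorphic exactly when the incidence vectors of their vertices have the same Gram matrix up to reordering.

## 7 Conclusion

Minimal frames for unordered rational point clouds can be computed in time single-exponential in the dimension and nearly linear in the number of points. The improvement comes from a canonical way of cutting lattices, whose cardinality is optimal up to the constant in the exponent. It also gives single-exponential lattice canonization.

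## A Mathematical Proofs

### A.1 Lemma A.1

**Lemma A.1.** *Let $5\le J\le\sqrt d$. If $N$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $1/J$, then $\log N\le125\,d\,J^{-3/2}$.*

*Proof.* Put $t=\lceil24d/J^2\rceil$ and $\gamma=\sqrt{t/(6d)}$. Then $t\le d$, $t\le25d/J^2$ and $\gamma\ge2/J$. Let $u$ be the inner product of two of the vectors, chosen independently and uniformly.

The Gram matrix of the $t$-th tensor powers has trace $N$ and rank at most $\binom{d+t-1}{t}\le(6d/t)^t$. Cauchy–Schwarz applied to its eigenvalues gives $\mathbb E u^{2t}\ge\gamma^{2t}$. Also $\mathbb E u^{2t+1}\ge0$, since it is the squared norm of the mean $(2t+1)$-th tensor power. Hence
$$\gamma^{2t+1}\le\mathbb E|u|^{2t+1}\le2\,\mathbb E\max(u,0)^{2t+1}\le2(\gamma/2)^{2t+1}+2/N .$$
It follows that $N\le\frac83\gamma^{-(2t+1)}\le(J/2)^{5t}$. Now use $\log(J/2)\le\sqrt J$. ∎

### A.2 Proof of Theorem 3.2

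For $d=2$, take the lines spanned by Voronoi vectors. Assume $d\ge3$. We define a search with $2^{O(d)}$ states, and then show that some path in it finds a balanced subspace.

**States.** A *state* $(U,X)$ consists of a subspace $U$ and a finite set $X\subset L+U$, with
$$\dim U<d/3,\qquad\dim(U+\operatorname{span}X)>2d/3.$$
The initial state is $(0,\mathrm{Vor}(L))$.

In a given state, let $\pi$ be the orthogonal projection onto $U^\perp$. The lattice $\Lambda=\pi L$ contains $\pi X$. Call $S\subseteq X$ *small*, *balanced* or *large* according as $\dim(U+\operatorname{span}S)$ is below, inside or above $[d/3,2d/3]$. The *gain* of $S$ is $\dim\operatorname{span}\pi S$. Counting dimensions gives:

**(F1)** A union of two small sets is not large. A set of gain at most 1 is not large.

A *cell* is a class of $X$ under the relation $\pi x\equiv\pi y \pmod{2^j\Lambda}$, for some $j\ge0$. Cells are nested or disjoint, so there are fewer than $2|X|$ of them. By (F1), $\pi X$ has at least two points. There is therefore a largest $j$ for which $X$ is a single class. The classes modulo $2^{j+1}\Lambda$ are the *children* of $X$.

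**(F2)** A set $S$ of gain $w$ meets at most $2^w$ children.

Indeed, $\Lambda_S=\Lambda\cap\operatorname{span}\pi S$ has rank $w$. Differences of points of $\pi S$ lie in $2^j\Lambda_S$, which has $2^w$ classes modulo $2^{j+1}\Lambda_S$.

For $x\in X$, let $r(x)$ be the most frequent value of $\|\pi x-\pi y\|$ over $y\in X$, taking the least in case of a tie. For $r>0$, let $\Gamma_r$ be the graph on $\{x:r(x)=r\}$ in which distinct $x,y$ are adjacent when $\|\pi x-\pi y\|\ne r$. Representatives of its components project to an equilateral set, so:

**(F3)** Each $\Gamma_r$ has at most $d+1$ components.

The following subsets of $X$ are *listed*:

- spheres, open balls and closed balls centered in $X$, for each of the distances $\|x-y\|$ and $\|\pi x-\pi y\|$;
- cells;
- for each threshold $\theta$, the union of the children with at least $\theta$ points, and its complement;
- level sets and sublevel sets of $r(\cdot)$;
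- balls for the graph distance in each $\Gamma_r$.

There are $O(|X|^2)$ listed sets.

**The search.** There are three kinds of move.

- *Restrict* to a large listed set $S$: pass to $(U,S)$.
- *Absorb* a small listed set $S$: pass to $(U+\operatorname{span}S,X)$.
- *Merge* at threshold $\theta$: replace $X$ by $\bigcup_C\mathrm{Vor}(\Lambda_C)$, where $C$ ranges over the children with at least $\theta$ points. This is allowed if the union of these children is large and $|X|$ does not increase.

Each move produces a state, and $|X|\le2^{d+1}$ throughout. Fix a constant $c\ge1$ such that every state has at most $(2|X|)^c$ moves. Assign each of these moves the *cost* $c\log(2|X|)$.

Explore all paths from the initial state that have total cost at most $C_0d$ and at most $7\log(d+1)$ merges. Here $C_0$ is a sufficiently large absolute constant. At each state reached, output $U+\operatorname{span}S$ for every balanced $S$ that is listed or is a union of components of one $\Gamma_r$. Let $\mathrm{Split}(L)$ be the set of outputs. Every definition commutes with isometries.

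**Cardinality and time.** Among paths of a fixed length, the sum of $2^{-\text{cost}}$ is at most 1. Every move costs at least 1. The search therefore explores at most $(C_0d+1)2^{C_0d}$ paths. By (F3), each state has $2^{O(d)}$ outputs.

Between merges, $X$ only loses elements. The space $U$ is spanned by its value at the last merge and at most $d$ vectors present at that time. Sizes thus grow by a factor $d^{O(1)}$ from one merge to the next, and remain at most $d^{O(\log d)}b$. The claimed running time follows.

**The output is nonempty.** We construct a path within the budget, stopping as soon as a state has an output. We may therefore assume that every listed set along the path is small or large. Then (F1) gives:

**(F4)** If a large set is a union of two listed sets, one of them is large. If all level and sublevel sets of a function on $X$ are listed, some level set is large.

For the second statement, if every level set were small, induction would make every sublevel set small, including $X$.

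Put $K=\lceil2000\,d^{1/4}\rceil$.

**Stage I: reducing to $|X|\le2^K$.** We proceed in phases. A phase starts with $|X|=2^k$, where $K<k\le d+1$, and ends as soon as $|X|\le2^{0.9k}$. Until then it repeats the following round, with $k$ fixed.

1. Restrict to an inclusion-minimal large cell. All children of the new $X$ are small.

2. If some child has gain at least $k/8$, absorb it and end the round.

3. Call a child *heavy* if it has at least $2^{k/4}$ points. If the union of the heavy children is large, merge them. There are at most $2^{3k/4}$ of them, each of gain below $k/8$. The new set thus has at most $2^{7k/8+1}\le2^{0.9k}$ points, so the move is allowed and ends the phase.

   Otherwise restrict to the union of the other children, which is large by (F4). By (F2), every subset with at least $2^{k/2}$ points now has gain at least $k/4$.

4. Use the unprojected distance $\|x-y\|$. Let $r$ be the least radius for which some closed ball centered in $X$ contains at least $2^{k/2}$ points of $X$, and fix such a ball. If it is small, absorb it. Otherwise, by (F4), either the open ball or the sphere is large.

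   If the open ball is large, restrict to it. It has fewer than $2^{k/2}$ points, so the phase ends. If not, restrict to the sphere, and call this a *sphere step*.

We claim that a phase has at most $J=\lceil(500d/k)^{2/3}\rceil$ sphere steps. The range of $k$ ensures $5\le J\le\sqrt d$.

Suppose $J$ sphere steps have occurred, with centers $x_1,\dots,x_J$ and radii $r_1,\dots,r_J$. Up to this point in the phase, $X$ has only shrunk and the distance has not changed. Hence $0<r_1\le\dots\le r_J$. Moreover $\|x_i-x_j\|=r_i$ for $i<j$, and $\|z-x_j\|=r_j$ for every surviving point $z$. With $\bar x=\frac1J\sum_jx_j$, we obtain
$$\|z-\bar x\|^2=\frac1J\sum_jr_j^2-\frac1{J^2}\sum_{i<j}r_i^2=\frac1{J^2}\sum_jj\,r_j^2\le\frac{J+1}{2J}\,r_J^2 .$$
The surviving points thus lie on one sphere about $\bar x$. Two of them at distance at least $r_J$ subtend an angle with cosine at most $1/(J+1)$.

By Lemma A.1, a maximal subset with pairwise distances at least $r_J$ has at most $2^{k/4}$ points. The open balls of radius $r_J$ about these points cover $X$. Each contains fewer than $2^{k/2}$ points, by the choice of $r_J$. Hence $|X|\le2^{3k/4}$ and the phase has ended, which proves the claim.

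A round costs $O(k)$. A round that absorbs raises $\dim U$ by at least $k/8$, so all such rounds together cost $O(d)$. Each phase has at most $J+1$ other rounds, costing $O(d^{2/3}k^{1/3})$ in total. Since $k$ decreases geometrically from at most $d+1$, these costs also sum to $O(d)$. There are at most $7\log(d+1)$ phases, each with at most one merge.

**Stage II: finding the subspace.** Now $|X|\le2^K$, and every move costs $O(K)$. Put $\delta=1/(2K+4)$. Apply the following moves for as long as possible:

- restrict to a large listed set with at most $(1-\delta)|X|$ points;
- absorb a small listed set of gain at least $K$.

There are $O(K^2)$ moves of the first kind and at most $d/K$ of the second. Their cost is $O(K^3+d)=O(d)$.

Consider the final state, and let $m=|X|$. Every large listed set has more than $(1-\delta)m$ points, and every small listed set has gain below $K$.

By (F4), each $x\in X$ is the center of a large sphere for the projected distance. That sphere has more than $(1-\delta)m$ points, so its radius is $r(x)$. The radius is positive by (F1). Applying (F4) to $r(\cdot)$ gives $r>0$ such that the vertex set of $\Gamma_r$ is large.

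We show by induction on the radius that every ball of $\Gamma_r$ is small. Singletons are small by (F1). Let $S$ be a small ball. For $y\in S$, define a function on $X$ by
$$f_y(z)=\|\pi z-\pi y\|^2-r^2 .$$
Each $f_y$ is nonzero at fewer than $\delta m$ points. All of them lie in the span of $1$, $\|\pi z\|^2$ and the functions $\langle v,\pi z\rangle$ with $v\in\operatorname{span}\pi S$. This space has dimension at most $K+2$.

Choose a basis of their span from among the $f_y$. The union of all their supports equals the union of the supports of this basis, so it has at most $(K+2)\delta m=m/2$ points. It contains $S$, because $f_y(y)\neq0$, and it contains all neighbors of $S$. The next ball therefore has too few points to be large, and is small.

Thus all components of $\Gamma_r$ are small, while their union is large. Add the components one at a time. By (F1), the first union that is not small is balanced, and the search outputs its subspace. The whole path costs $O(d)$ with a constant independent of $C_0$, so it lies within the budget. ∎

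### A.3 Proof of Proposition 3.3

Let $U\in\mathrm{Split}(\mathbb Z^d)$ have orthogonal projector $\Pi$. It suffices to bound the orbit of $U$ under signed permutations. Join distinct indices $i,j$ when $\Pi_{ij}\ne0$, and let $q$ be the number of components of this graph.

A diagonal sign matrix preserves $U$ exactly when it is constant on components. The orbit therefore has at least $2^{d-q}$ elements, which suffices if $q\le0.9d$.

Otherwise more than $0.8d$ indices are isolated, and each of these has $\Pi_{ii}\in\{0,1\}$. Since $\operatorname{tr}\Pi\in[d/3,2d/3]$, the set $I=\{i:\Pi_{ii}=1\}$ satisfies $2d/15\le|I|\le2d/3$. Permuting coordinates gives at least $\binom d{|I|}\ge2^{d/10}$ subspaces. ∎

### A.4 Proof of Theorem 3.4

**Three rules.** Write $c_H$ for a canonical form under $H$, and compare objects by their unique encodings.

*Tuples.* To canonize $(x,y)$, find $h$ with $h\cdot x=c_H(x)$. Then canonize $h\cdot y$ under the stabilizer of $c_H(x)$. The orbit of $h\cdot y$ under this stabilizer depends only on the $H$-orbit of $(x,y)$. Longer tuples are handled by iteration.

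*Subgroups.* Let $H'\le H$ be chosen independently of $x$, and write $H=\bigsqcup_iH'h_i$. Define $c_H(x)=\min_ic_{H'}(h_i\cdot x)$. The elements sending $x$ to $c_H(x)$ form the union of the cosets found for the minimizing indices. This yields generators of the stabilizer.

*Induced sets.* Let $\phi$ be $H$-equivariant, with $\mathrm{Stab}_H(\phi(x))=\mathrm{Stab}_H(x)$ for all $x$. If $h$ canonizes $\phi(x)$, define $c_H(x)=h\cdot x$. Equality of stabilizers makes this independent of the choice of $h$, and equivariance makes it constant on orbits. This is the induced $G$-set construction of Lin et al. (2024), in the case where it preserves minimality.

**A tree of subspaces.** Start from the root $\mathbb Q^d$. A node $E$ of dimension at least 2 has two children. The first, $E_0$, is the lexicographically least member of $\mathrm{Split}(\mathbb Z\Omega\cap E)$. The second is $E_1=E\cap E_0^\perp$. The tree has depth $O(\log d)$, so its nodes have size at most $2^{O(\log^3d)}b$.

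If $H\le A$ preserves $E$, it permutes $\mathrm{Split}(\mathbb Z\Omega\cap E)$. The subgroup preserving both children therefore has index $2^{O(\dim E)}$. If $E$ is a leaf, the subgroup acting trivially on $E$ has index at most 2. In either case, we call passing to this subgroup by the subgroup rule *refining at $E$*.

Every group operation below takes time $2^{O(d)}b^{O(1)}$. Group elements permute $\Omega$, so their matrices have size $d^{O(1)}b$ however they were computed.

**Bilinear forms.** Let $E,F$ be nodes, and let $H\le A\times A$ preserve $E$ and $F$ in its respective coordinates. It acts on forms on $E\times F$ by
$$((h_1,h_2)\cdot\beta)(x,y)=\beta(h_1^{-1}x,h_2^{-1}y).$$
Refine at $E$ in the first coordinate and at $F$ in the second. If both are leaves, the action is now trivial. Otherwise, $\beta$ is the tuple of its restrictions to at most four products of children, where a leaf counts as its own child. Apply the tuple rule recursively.

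With $s=\max(\dim E,\dim F)$, the number of calls satisfies
$$t(s)\le1+2^{O(s)}\,t(2s/3),$$
so $t(d)=2^{O(d)}$. Taking the diagonal copy of $A$ proves part 1.

**Cosets.** Let $H\le A$ act on right cosets $D=Ng$ of subgroups $N\le A$ by $h\cdot D=Dh^{-1}$. The subgroup $N$ is an invariant of this action.

The form $\beta_g(x,y)=\langle x,gy\rangle$ satisfies $(\nu,h)\cdot\beta_g=\beta_{\nu gh^{-1}}$. Canonizing it under $N\times H$ gives an element $g_0\in NgH$ that depends only on $N$, $H$ and this double coset. Define $c_H(D)=Ng_0$. The required transformation and stabilizer are the projections to $H$ of those found for the form. Cosets can thus be canonized in time $2^{O(d)}b^{O(1)}$.

**Tables.** A *table* over a node $E$ is a nonempty finite set of records $(v,a,D)$. The keys $v\in E$ are distinct, $a$ is an integer, and $D$ is a coset as above. A group $H\le A$ preserving $E$ acts by
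$$h\cdot(v,a,D)=(hv,a,Dh^{-1}).$$
A colored set is a table over the root with every $D=A$.

To canonize a table $T$, first refine at $E$, obtaining a subgroup $H'$. If $E$ is a leaf, $H'$ fixes all keys. Sort the records by key and canonize the resulting tuple of cosets.

Otherwise, write each key as $u+w$ with $u\in E_0$ and $w\in E_1$. For each $u$ that occurs, form the table
$$T_u=\{(w,a,D):(u+w,a,D)\in T\}$$
over $E_1$. Canonize each $T_u$ separately under $H'$. Let $a_u$ be the rank of $c_{H'}(T_u)$ in the sorted list of distinct canonical forms obtained, and put
$$D_u=\{h\in H':h\cdot T_u=c_{H'}(T_u)\}.$$
These data form a table $\phi(T)=\{(u,a_u,D_u)\}$ over $E_0$.

The map $\phi$ is $H'$-equivariant, because $(h\cdot T)_{hu}=h\cdot T_u$. Conversely, suppose $h$ fixes $\phi(T)$. Then $T_{hu}$ and $T_u$ have the same canonical form, and $D_{hu}=D_uh^{-1}$. For any $g\in D_u$, this gives $gh^{-1}\cdot T_{hu}=g\cdot T_u$. Hence $T_{hu}=h\cdot T_u$ for all $u$, and $h$ fixes $T$. The induced set rule applies, and we finish by canonizing $\phi(T)$ recursively.

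The tables $T_u$ have $|T|$ records altogether, and $\phi(T)$ has at most $|T|$. With $s=\dim E$, the total number of records over all recursive calls is therefore at most $t(s)|T|$, where again $t(s)\le1+2^{O(s)}t(2s/3)$. The work per record, including sorting, is $2^{O(d)}(b+\log n)^{O(1)}$. This proves part 2. No canonical form in the construction depends on a choice of generators. ∎

### A.5 Proof of Theorem 3.5

Properties 1 and 2 imply that $\mathcal B(X)$ is a single orbit of the isometry group of $X$. We store it as $BA$, where $B$ is one basis and $A$ is that group in the coordinates of $B$.

Let $L=\mathbb ZX$. If $d=1$, take those of the two generators $B$ of $L$ that minimize $B^{-1}X$.

If $d\ge2$, consider each $U\in\mathrm{Split}(L)$. Recursively compute $\mathcal B(Y_0)$ and $\mathcal B(Y_1)$ for
$$Y_0=\mathrm{Vor}(L\cap U),\qquad Y_1=\mathrm{Vor}(L\cap U^\perp).$$
Concatenating their members gives a set of bases $B_UA_U$, where $A_U$ is the product of the two isometry groups. The Gram matrix $Q_U$, the spanning set $\Omega_U=B_U^{-1}(Y_0\cup Y_1)$ and the group $A_U$ do not depend on the representative $B_U$. Also $|\Omega_U|\le2^{d+1}$.

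By Theorem 3.4, canonize $B_U^{-1}X$ under $A_U$. This gives a colored set $X_U$ and the coset
$$\mathcal B_U=\{B\in B_UA_U:B^{-1}X=X_U\},$$
both independent of $B_U$. Define $\mathcal B(X)$ as the union of the $\mathcal B_U$ for which $(Q_U,X_U)$ is least.

Property 2 holds by construction. Property 1 follows by induction from Definition 3.1. For a fixed $B\in\mathcal B(X)$, the group $B^{-1}\mathcal B(X)$ is a union of $2^{O(d)}$ known cosets, which gives generators. We prune them using the faithful action on $\mathrm{Vor}(L)$.

The recursion has depth $O(\log d)$. The number of calls is
$$2^{O(d+\frac23d+\frac49d+\cdots)}=2^{O(d)}.$$
All lattices that arise have size at most $2^{O(\log^3d)}b$. So do the returned bases, whose columns generate rank-one lattices arising in the recursion. Every call except the first receives at most $2^{d+1}$ vectors. The first computes $L$ by inserting the $n$ vectors one at a time, and invokes Theorem 3.4 at most $2^{O(d)}$ times. The stated bound follows. ∎

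### A.6 Proof of Theorem 4.1

Write $G=\{g\text{ invertible}:g^T\beta g=\beta\}$. Here $\beta=\eta$ for $G_\eta(d)$ and $\beta=0$ for $\mathrm{GL}(d,\mathbb R)$. For $\mathrm U(d)$, work in $\mathbb R^{2d}$ and let $\beta$ be the sum of the real and imaginary parts of the Hermitian form. In each case, matrices $B,B'$ of the same shape and of full column rank satisfy
$$B^T\beta B=B'^T\beta B'\quad\Longrightarrow\quad B'\in G\cdot B.\tag{1}$$
For $G_\eta(d)$ this is Witt's extension theorem, which allows degenerate subspaces. For $\mathrm{GL}$ it is immediate. For $\mathrm U(d)$, the hypothesis says that the Hermitian Gram matrices agree.

The case $P=0$ is trivial. Otherwise, let $E$ be the rational column span of $P$, with the positive definite quadratic form
$$\|v\|^2=\min\{a^Ta:Pa=v\}=v^T(PP^T)^+v.$$
It has size $d^{O(1)}(b+\log n)$. Let $X$ be the set of distinct columns, colored by multiplicity. If $P'=g(s\cdot P)$ is also rational, then $g$ restricts to a rational isometry $E\to E'$. This isometry sends $X$ to $X'$ and preserves $\beta$.

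Compute $\mathcal B(X)=BA$ by Theorem 3.5. Then canonize $B^T\beta B$ under $A$ by Theorem 3.4, using $\Omega=B^{-1}\mathrm{Vor}(\mathbb ZX)$. This leaves a coset $B_*A_*$ of bases. The colored set $B_*^{-1}X$ and the matrix $B_*^T\beta B_*$ depend only on the $(\mathrm S_n\times G)$-orbit of $P$.

Let $s_P$ sort the columns lexicographically by their coordinates in $B_*$. Then $s_P\cdot P=B_*Z$, where the coordinate matrix $Z$ also depends only on this orbit. By (1), $s_P$ is a canonical ordering.

Any $g\in G$ that permutes the columns of $B_*Z$ preserves $E$, $X$, the inner product and $\beta$. It therefore induces an element of $A_*$. Conversely, by (1), every element of $A_*$ is induced by some $g\in G$. Thus $\mathrm{Aut}_G(s_P\cdot P)$ is generated by permutations induced by generators of $A_*$, together with the transpositions of adjacent equal columns. These are found by sorting, within the stated time.

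Finally, suppose that $P$ has rank $d$ and we restrict to determinant one. Since $A_*$ is finite, $|\det B|$ is constant on $B_*A_*$. Keep the bases with the largest determinant, and replace $A_*$ by its determinant-one subgroup, which has index at most 2. Then $\det B_*$ is also an orbit invariant. When $\det B=\det B'$, the element supplied by (1) has determinant one, so the same argument applies. ∎
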